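# Maximin Fair Influence Maximization with $k\ge m$ Seeds: The Optimal Approximation Exponent Is $1/5$ under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Influence Maximization (FIM) under the maximin constraint asks for $k$ seeds that maximize the influenced fraction of the worst-off among $m$ groups. For $k>m$, Rui et al. (2025) obtain an approximation ratio of order $1/m$ on arbitrary networks, and a constant ratio when no edge joins two groups. In this paper, we determine how far the exponent of $m$ can be improved. Assuming the randomized Exponential Time Hypothesis (ETH), we prove that no polynomial-time algorithm has ratio $m^{-1/5+\varepsilon}$, for any constant $\varepsilon>0$. The bound holds for $k=m+1$, on disjoint unions of stars, and with at most a $1/m$ fraction of the edges joining different groups. We then give a randomized polynomial-time algorithm with ratio $\Omega(m^{-1/5}/\log^{11/5}m)$ for every $k\ge m$ and arbitrary monotone submodular utilities. Under the same hypothesis, $1/5$ is therefore the optimal exponent for a guarantee that covers all budgets $k\ge m$.

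## 1 Introduction

Influence maximization (Kempe et al., 2003) looks for a few nodes from which a cascade reaches as much of a network as possible. A large cascade may still miss entire communities. The maximin constraint (Tsang et al., 2019; Fish et al., 2019) addresses this by scoring a seed set according to the group that it serves worst.

The difficulty of the problem depends on how the budget $k$ compares with the number of groups $m$. Krause et al. (2008) showed that the minimum of $m$ submodular functions cannot be approximated within any positive factor unless P = NP, by a reduction that needs $k<m$. Chekuri et al. (2010) obtained the ratio $1-1/e-\varepsilon$ for constant $m$. Udwani (2018) and Tsang et al. (2019) approached $1-1/e$ when $k$ exceeds $m$ by a large polylogarithmic factor, and Spaeh and Miyauchi (2025) reached $1-1/e-\varepsilon$ for $k\ge 108\,m\log m/\varepsilon^3$. Recently, Rui et al. (2025) studied the whole range $k>m$. Their algorithm AGM-US takes an equal share from each group's greedy seed list and has ratio about $(1-1/e)/m$; Udwani (2018) also discusses this equal split. Their algorithm AGM-GS has ratio $1-1/e-\varepsilon$ on disconnected groups, and they expect it to approach this ratio as cross-group edges become rare.

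To our knowledge, the best published guarantee for all $k>m$ is thus $\Omega(1/m)$. The best published hardness in this range is the constant $1-1/e$ inherited from maximum coverage (Feige, 1998).

In this paper, we close this gap up to a factor $m^{\varepsilon}$. Our contributions are the following.

- **A lower bound.** Under randomized ETH, no polynomial-time algorithm has ratio $m^{-1/5+\varepsilon}$, for budgets between $m$ and $m+m^{3/5}$ (Theorem 1). The hard networks are disjoint unions of stars. They use the edge probabilities $1/d^-(v)$ adopted by Rui et al., and their fraction of cross-group edges tends to zero.
- **A matching algorithm.** Seed-Saving Selection (SSS) has ratio $\Omega(m^{-1/5}/\log^{11/5}m)$ for all $k\ge m$ (Theorem 2). It needs only value oracles for monotone submodular utilities.

Several ingredients come from earlier work. The reduction groups variables into large random sets, as in birthday repetition (Aaronson et al., 2014). Like Dinur and Manurangsi (2018), it uses subexponential alphabets to obtain hardness that is polynomial in a small parameter. Its analysis adapts the container method of Kleitman and Winston (1982). The algorithm uses truncated sums (Krause et al., 2008), repeated matroid greedy (Anari et al., 2019), and the separation of large and small marginal values (Chekuri et al., 2010; Udwani, 2018). Its step of passing to the neighborhood of a guessed node is modeled on algorithms for densest $k$-subgraph (Bhaskara et al., 2010).

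## 2 Preliminaries

A network is a directed graph $G=(V,E)$ whose nodes are partitioned into $m$ groups $V_c$, $c\in\mathcal C$. The group connectivity $\rho$ is the fraction of edges whose ends lie in different groups.

### 2.1 Influence Spread

In the Independent Cascade (IC) model, each edge $(u,v)$ is live independently with probability $p(u,v)$. A seed set $S$ activates the nodes that it reaches along live edges. Let $\sigma_c(S)$ be the expected number of active nodes in $V_c$. The utility of group $c$ is $f_c(S)=\sigma_c(S)/|V_c|$, which is monotone and submodular.

All set functions below vanish on $\varnothing$, and $f(T\mid R)$ denotes $f(T\cup R)-f(R)$.

**Fact 1.** *Let $f$ be monotone and submodular.*

*(a) The greedy algorithm over a matroid attains at least half of the maximum of $f$ (Fisher et al., 1978).*

*(b) Fix a set $R$ and order a set $T$. Let $b(v)$ be the marginal value of $v\in T$ over $R$ and the earlier nodes of $T$. Then $b(v)\le f(v\mid R)$ and $\sum_{v\in T}b(v)=f(T\mid R)$. Moreover, $f(T')\ge\sum_{v\in T'}b(v)$ for all $T'\subseteq T$.*

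Part (b) follows directly from diminishing returns.

### 2.2 Maximin Constraint

**Definition 1.** (Maximin Objective) Let $\Phi(S)=\min_{c\in\mathcal C}f_c(S)$, and let $S^*$ maximize $\Phi$ subject to $|S|\le k$. An algorithm has ratio $r$ if it returns at most $k$ seeds and $\mathbb E[\Phi(S)]\ge r\,\Phi(S^*)$.

### 2.3 Hardness Assumption

Randomized ETH states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $s$ variables in time $O(2^{\delta s})$. By the sparsification lemma (Impagliazzo et al., 2001), it rules out time $2^{o(s)}$ also when $s$ is the number of clauses. We use the quasi-linear PCP theorem in its bounded-degree form.

**Fact 2.** (Dinur, 2007) *There are constants $\xi>0$ and $\Delta$, a finite alphabet $\Sigma$, and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $s$ clauses to a constraint system on $L$ variables over $\Sigma$, where $s\le L\le s\,(\log s)^{O(1)}$. Each constraint involves an ordered pair of distinct variables, and each variable occurs in at most $\Delta$ constraints. If the formula is satisfiable, so is the system. Otherwise, every assignment violates at least $\xi L$ constraints.*

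## 3 Method

When $k$ is close to $m$, the budget pays for about one seed per group. If one group needs many seeds, then other groups must be served as a by-product of seeds that are bought anyway. Section 3.1 shows that such savings are hard to find, and Section 3.2 finds enough of them to match that bound. Auxiliary symbols are local to each of these two subsections.

### 3.1 Lower Bound

#### Construction

Fix an even constant $t\ge6$ and a system from Fact 2. Asymptotic notation refers to $L\to\infty$, with constants depending on $t,\xi,\Delta,\Sigma$. Let $v=\lceil L^{1/(2t+3)}\rceil$, so that $L\le v^{2t+3}\le 2L$ for large $L$. Set

$$\beta=v^{-t-1},\qquad D=v^{t^2},\qquad h=v^{2t^2+2t},\qquad \alpha=v^{-t^2/2+t+2},$$

$$q=v/\alpha,\qquad z=\alpha h,\qquad N=\alpha Dh,\qquad d=ND/h,\qquad m=N+hq+1 .$$

All of these except $\alpha$ and $\beta$ are integers. For large $L$,

$$\alpha^2D=v^{2t+4}\ge vL,\qquad N=v^{5t^2/2+3t+2}\le m\le 2N,\qquad m^{3/5}\le z\le N. \tag{1}$$

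We draw three kinds of independent random objects.

**Points.** There are $t$ classes of $v^{2t+2}$ points each. Every point $x$ receives a set $A_x$ that contains each variable independently with probability $\beta$. A *view* is a pair $(x,a)$ with $a\in\Sigma^{A_x}$. A *tuple* consists of one point from each class, so there are $h$ tuples. A *pattern* is a tuple together with one view for each of its points.

**Selectors.** For $i\in[N]$, the selector $U_i$ consists of a uniformly random set of $v^t$ points from each class. It contains exactly $D$ tuples. A *label* of selector $i$ is an assignment to $\bigcup_{x\in U_i}A_x$ that satisfies every constraint inside this union. A label induces a view on each point of $U_i$ and a pattern on each tuple in $U_i$.

**Hash values.** Every pattern receives an independent uniform value in $[q]$. A *test* is a pair of a tuple and a value in $[q]$. A label *hits* a test if it induces a pattern on that tuple with that hash value. There are $hq$ tests, and every label hits exactly $D$ of them.

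With probability $1-o(1)$, the following hold for all points $x\ne x'$ and all tuples.

- **(R1)** $|A_x|=(1\pm o(1))\beta L$ and $|A_x\cap A_{x'}|\le(1+o(1))\beta^2L$.
- **(R2)** At most $4\Delta\beta^2L$ constraints $(w,w')$ have $w\in A_x$ and $w'\in A_{x'}$.
- **(R3)** The tuple lies in at least $d/2$ and at most $2d$ selectors.

These follow from Chernoff bounds and a union bound over $v^{O(1)}$ events, since $\beta^2L\ge v/2$ and $d\ge v$. For (R2), first split the constraints into $2\Delta$ classes, so that no two constraints in a class share a variable.

#### Few Tests Can Be Hit Often

Throughout Lemmas 1–3, the formula is unsatisfiable, and the sets $A_x$ are fixed and satisfy (R1) and (R2).

Two views *conflict* if some constraint is violated when one of its variables is read from the first view and the other from the second. Views induced by the same label never conflict. Put $W=\sqrt v/\beta$ and $\kappa=\xi/(32\Delta)$.

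**Lemma 1.** *Let $\pi$ be a distribution on views that gives every point probability at most $1/W$. Then two independent samples from $\pi$ conflict with probability at least $\kappa$.*

*Proof.* Let $\pi_x$ be the probability of point $x$. For a variable $w$, let $\nu_w=\sum_{x:\,w\in A_x}\pi_x$. By (R1), $\sum_w\nu_w\ge(1-o(1))\beta L$ and

$$\sum_w\nu_w^2=\sum_{x,x'}\pi_x\pi_{x'}|A_x\cap A_{x'}|\le(1+o(1))\Big(\beta^2L+\frac{\beta L}{W}\Big)=(1+o(1))\beta^2L .$$

Hence $\sum_w(\nu_w-\beta)^2=o(\beta^2L)$. All but $o(L)$ variables therefore have $\nu_w\ge\beta/2$, and we call these variables covered.

For each covered $w$ independently, draw a view from $\pi$ conditioned on $w\in A_x$, and copy its value at $w$. Set the other variables arbitrarily. They occur in $o(L)$ constraints, so at least $(\xi-o(1))L$ constraints between covered variables are violated.

Now take independent samples $(x,a)$ and $(x',a')$ from $\pi$. A constraint $(w,w')$ between covered variables is violated by our assignment with probability

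$$\frac{\Pr\big[w\in A_x,\ w'\in A_{x'},\ (a_w,a'_{w'})\text{ violates it}\big]}{\nu_w\nu_{w'}} .$$

We sum this over the constraints. The event $x=x'$ has probability at most $1/W$, and it involves at most $2\Delta\beta L$ constraints. If $x\ne x'$, then a violation requires a conflict, and (R2) bounds the number of constraints involved. Writing $p$ for the conflict probability, we obtain

$$(\xi-o(1))L\le\frac4{\beta^2}\Big(\frac{2\Delta\beta L}{W}+4\Delta\beta^2L\,p\Big)=o(L)+16\Delta L\,p .$$

Thus $p\ge\kappa$ for large $L$. ∎

**Lemma 2.** *For every set $\mathcal L$ of at most $m^2$ views, there is a family of $2^{O(\log^2m)}$ sets of points, called containers, with two properties. Each container has at most $v^{t+2}$ points, and the points of every conflict-free subset of $\mathcal L$ lie in a single container.*

*Proof.* Fix an order on all points and views. Given a conflict-free $I\subseteq\mathcal L$, start with $Y=\mathcal L$ and $C=F=\varnothing$. While $Y\neq\varnothing$, perform one of the following steps.

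1. If some point carries at least $|Y|/W$ views of $Y$, add the first such point to $C$ and delete its views from $Y$.
2. Otherwise, Lemma 1 applies to the uniform distribution on $Y$. Take the first view in $Y$ that conflicts with at least $\kappa|Y|$ views of $Y$, and delete it. If it belongs to $I$, also add it to $F$, add its point to $C$, and delete all views that conflict with it.

A view of $I$ is deleted only when its point is added to $C$. Hence $C$ contains all points of $I$ at the end.

Step 1 multiplies $|Y|$ by at most $1-1/W$, and each addition to $F$ multiplies it by at most $1-\kappa$. Therefore $|F|=O(\log m)$ and $|C|=O(W\log m)\le v^{t+2}$.

Finally, a view examined in step 2 belongs to $I$ exactly when it belongs to the final set $F$. So $F$ determines the whole run, and in particular $C$. There are $2^{O(\log^2m)}$ choices of $F$. ∎

The next lemma combines two limits on a choice of labels. Random hashing prevents many distinct patterns from hitting a small set of tests, and containers prevent the labels from repeating the same patterns.

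**Lemma 3.** *With probability $1-o(1)$, the following holds for every choice of one label per selector and every set $Z$ of $z$ tests. The chosen labels make $O(NL)$ hits in $Z$ in total.*

*Proof.* We establish two events of probability $1-o(1)$, and then derive the claim from them and (R3).

*First event.* A *block* is the set of views obtained by restricting an assignment in $\Sigma^L$ to $tv^t$ arbitrary points. There are $2^{O(L)}$ blocks. A *list* is a union of at most $z$ blocks. There are $2^{O(zL)}$ lists, each with at most $m^2$ views, and this family does not depend on the selectors.

A list *exposes* a selector if the selector meets one of the list's containers in at least $j=\lceil\log^3m\rceil$ points. A random selector contains $j$ given points with probability at most $v^{-(t+2)j}$. By Lemma 2, a fixed list exposes it with probability at most

$$2^{O(\log^2m)}\binom{v^{t+2}}{j}v^{-(t+2)j}\le\frac{2^{O(\log^2m)}}{j!}\le\frac1{2N}.$$

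The selectors are independent, so a fixed list exposes $y$ or more of them with probability at most $2^{-y}$. By a union bound, with probability $1-o(1)$,

$$\text{every list exposes } O(zL) \text{ selectors.} \tag{2}$$

*Second event.* Fix the selectors, a sequence $B$ of $z$ labels, and a set $Z$ of $z$ tests. Let $J(B,Z)$ count the pairs of an entry of $B$ and a test in $Z$ whose tuple lies in that entry's selector. Let $X(B,Z)$ count the *distinct* patterns induced by $B$ whose tuple and hash value form a test in $Z$.

Then $X$ is a sum of independent indicators with mean at most $J/q$, so $\mathbb E[2^X]\le e^{J/q}\le2^{2J/q}$. Hence $\Pr[X\ge2J/q+y]\le2^{-y}$. There are $2^{O(zL)}$ pairs $(B,Z)$. With probability $1-o(1)$, all of them satisfy

$$X(B,Z)\le 2J(B,Z)/q+O(zL). \tag{3}$$

*Deriving the claim.* Fix the labels and $Z$. Let $\mathcal P_i$ be the set of patterns through which the label of selector $i$ hits $Z$. We must show that the average $\bar p=\frac1N\sum_i|\mathcal P_i|$ is $O(L)$.

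Draw $i_1,\dots,i_z$ independently and uniformly from $[N]$, and let $B$ be their labels. Then $X(B,Z)=|\bigcup_r\mathcal P_{i_r}|$. By (R3), $\mathbb E[J]\le z^2\cdot2d/N=2z\alpha D$. Since $\alpha D/q=v^{2t+3}\le2L$, inequality (3) gives $\mathbb E[X]=O(zL)$.

For a lower bound on $\mathbb E[X]$, condition on $i_1,\dots,i_{r-1}$. The views induced by their labels form a list $\mathcal L$. The views of the next label that lie in $\mathcal L$ are conflict-free, so their points lie in one container. If $i_r$ is not exposed by $\mathcal L$, there are fewer than $j$ such views, and at most $j^t$ patterns of $\mathcal P_{i_r}$ have appeared before. By (2), $i_r$ is exposed with probability $O(zL/N)=O(L/D)$, and then at most $D$ of its patterns have appeared before. Summing over $r$,

$$\mathbb E[X]\ge z\big(\bar p-j^t-O(L)\big).$$

Since $j^t=(\log L)^{O(1)}$, the two bounds give $\bar p=O(L)$. ∎

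#### The Hard Networks

An out-star consists of a center with an edge to each of its leaves. An isolated node is a trivial out-star.

**Theorem 1.** *Assume randomized ETH, and let $\varepsilon>0$ be a constant. No randomized polynomial-time algorithm for maximin FIM has ratio $m^{-1/5+\varepsilon}$ for all large $m$. This remains true when $G$ is a disjoint union of out-stars with $p(u,v)=1/d^-(v)=1$, all groups have the same size, $\rho\le1/m$, and $k=m+1$. The budget may also be any efficiently computable function of $m$ with $m\le k\le m+m^{3/5}$.*

*Proof.* Create one group for each selector, one group for each test, and one *demand group*. This gives $m$ groups. The network consists of the following disjoint stars.

- Each label has a center in its selector's group. The center has $mdh$ leaves in that group and $h$ leaves in the group of each test that the label hits.
- Each test group contains a center, called its *root*, with $dh$ leaves in the same group.
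- The demand group contains $h$ stars with $d$ nodes each.

Pad the groups to equal size with isolated nodes, so that $\Phi$ is proportional to $\min_c\sigma_c$. Only the stars of labels have cross-group edges, so $\rho\le D/(md)\le1/m$.

By (R1), a label assigns at most $tv^t\cdot2\beta L=2tL/v$ variables. The network can thus be built in time $2^{O(L/v)}$, and we abort if (R1) fails. This time is $2^{o(s)}$, because $L/v\le L^{1-1/(2t+3)}$.

*(1) The formula is satisfiable.* Seed the $N$ labels induced by one satisfying assignment. On each tuple, all selectors that contain it induce the same pattern. By (R3), one test group per tuple then has at least $dh/2$ active nodes. Seed the roots of the other $hq-h$ test groups and all $h$ centers of the demand group. This uses $m-1\le k$ seeds and gives

$$\min_c\sigma_c\ge dh/2 .$$

*(2) The formula is unsatisfiable.* Assume the conclusion of Lemma 3. We claim that every $S$ with $|S|\le m+z$ has

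$$\min_c\sigma_c(S)<5\alpha dh .$$

By (1), this covers every allowed budget. Suppose that some $S$ violates the claim. Delete all seeds other than the three kinds of centers listed above. Each deleted seed activates only itself, and $|S|\le3N\le\alpha ND=\alpha dh$. Every group therefore keeps at least $4\alpha dh$ active nodes.

It follows that the demand group contains at least $4z$ seeds, and that every selector has a seeded label. Call one seeded label of each selector *principal*, and let $e$ be the number of other seeded labels. Let $Z'$ be the set of tests whose root is not seeded. Counting seeds gives

$$N+e+(hq-|Z'|)+4z\le m+z,\qquad\text{so}\qquad |Z'|\ge e+z .$$

Each test in $Z'$ is hit by at least $4\alpha d$ seeded labels. Since $D\le\alpha^2D^2=\alpha d$, the non-principal labels make at most $eD\le|Z'|\alpha d$ hits. The principal labels thus make at least $3\alpha d$ hits per test of $Z'$ on average. On the $z$ tests of $Z'$ that they hit most often, they make at least

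$$3\alpha dz=3\alpha^2DN\ge3vLN$$

hits. This contradicts Lemma 3 for large $L$, and the claim follows.

Finally, (1) gives $\log(1/\alpha)/\log m\to(t^2/2-t-2)/(5t^2/2+3t+2)$, and this fraction tends to $1/5$ as $t$ grows. Choose $t$ so that $m^{-1/5+\varepsilon}\ge20\alpha$ for large $L$. An algorithm with this ratio returns a set with $\Phi(S)\ge10\alpha\,\Phi(S^*)$ with probability at least $10\alpha$.

Run it $O(1/\alpha)$ times, and accept if some output has $\min_c\sigma_c\ge5\alpha dh$. Spreads on these networks can be computed exactly. This decides 3-SAT with bounded error in time $2^{o(s)}$, contradicting randomized ETH. ∎

### 3.2 Seed-Saving Selection (SSS)

Let $f_1,\dots,f_m$ be monotone submodular functions given by value oracles, and let $k\ge m$. Set

$$K_0=\log_2m+4,\qquad K=256K_0,\qquad \alpha=(8K^6m)^{-1/5},\qquad \tau=\alpha/K .$$

We assume $\alpha K^3\le1$, which holds once $m$ exceeds an absolute constant. For smaller $m$, giving each group $\lfloor k/m\rfloor$ greedy seeds already has constant ratio.

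Let $y=\min_c\max_vf_c(\{v\})$. Since $k\ge m$, we have $y\le\Phi(S^*)\le ky$, and the case $y=0$ is trivial. By trying $O(\log k)$ scalings, we may assume $2\le\Phi(S^*)\le4$. Our goal is a set with $\Phi(S)\ge\tau$.

#### Preprocessing

A node $v$ is *big* for group $c$ if $f_c(\{v\})\ge\tau$. While some node is big for two remaining groups, seed it and discard all groups for which it is big.

Suppose that this uses $p$ seeds and leaves $m'\le m-2p$ groups. Define the *slack* $s=k-p-m'$. Then $s\ge p\ge0$, so $k\le m'+2s$. From now on, we consider only the remaining groups.

The *part* $P_c$ of group $c$ is the set of its big nodes. The parts are disjoint, and some may be empty. A *transversal* is a subset of $\bigcup_cP_c$ with at most one node in each part. Transversals form a matroid of rank at most $m$. Define

$$g_c(S)=\min\{1,\ f_c(S\setminus P_c)\}.$$

This function is monotone and submodular, and its singleton values are below $\tau$.

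Let $H$ be the set of groups whose part misses $S^*$, and let $h=|H|$. Split $S^*$ into a transversal $O_1$ of size $m'-h$ and a remainder $O_2$. By subadditivity,

$$|O_2|\le h+2s,\qquad\text{and every }c\in H\text{ has }g_c(O_1)=1\text{ or }g_c(O_2)=1. \tag{4}$$

#### Serving Many Groups with One Transversal

Call $c$ a *target* if $g_c(O_1)=1$. The algorithm does not know the targets. The *density* of a set of groups is the fraction of its members that are targets.

A *certificate in $A$* consists of a transversal $T$, a set of groups $Z\subseteq A$, and a level $\ell\ge\alpha$, such that $g_c(T)\ge\ell$ for all $c\in Z$. Its *weight* is $\ell|Z|$.

**Lemma 4.** *If $A$ contains $a$ targets and has density at least $4\alpha$, then a certificate in $A$ of weight at least $a/K$ can be found in polynomial time.*

*Proof.* By Fact 1(a), greedy finds a transversal $T$ with $\sum_{c\in A}g_c(T)\ge a/2$. The values below $\alpha$ contribute at most $\alpha|A|\le a/4$. Sort the other values as $\ell_1\ge\ell_2\ge\cdots$. They sum to at least $a/4$, and $\sum_{i\le m}1/i\le K_0$. Hence $i\ell_i\ge a/(4K_0)$ for some $i$. Take the first $i$ groups at level $\ell_i$. ∎

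When the density is too low, the next lemma either finds a certificate or raises the density.

**Lemma 5.** *Given $A$, one can compute certificates in $A$ and subsets of $A$ in polynomial time, with the following property. If $A$ contains $a\ge1$ targets, then for every $\mu>0$ at least one of these holds:*

1. *some certificate has weight at least $\min\{\alpha a/2,\ \mu/K\}$;*
2. *some subset contains at least $a/\mu$ targets and has density at least $\frac1{K\alpha}\cdot\frac a{|A|}$.*

*Proof.* Let $R$ be the maximal transversal found by greedy for $\Psi(S)=\sum_{c\in A}\min\{g_c(S),2\alpha\}$. Let $Z=\{c\in A:g_c(R)\ge\alpha\}$, and output the certificate $(R,Z,\alpha)$. If $|Z|\ge a/2$, we are done. So assume that $A\setminus Z$ contains at least $a/2$ targets.

For $c\in A\setminus Z$, put $w(c,v)=g_c(v\mid R)$, and let $W(v)=\sum_{c\in A\setminus Z}w(c,v)$. Adding one node keeps these groups below $2\alpha$, so $W(v)\le\Psi(v\mid R)$. Each $v\in O_1$ was available when greedy filled its part. Therefore

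$$\sum_{v\in O_1}W(v)\le\Psi(R)\le2\alpha|A|. \tag{5}$$

Put $\gamma=8/K$. For every power of two $\theta\in(1/(8m),1]$, produce the following outputs.

- For each node $v$, output the subset $A_{v,\theta}=\{c\in A\setminus Z:w(c,v)\ge\theta\}$.
- Run a packing procedure. For each group $c\in A$ not yet packed, run greedy on $g_c$ over the transversals that have at most $\lceil\gamma/\theta\rceil$ nodes and avoid all used parts. If some group reaches $\gamma/2$, pack it, mark the parts met by its transversal as used, and repeat. Output the union of these transversals as a certificate for the packed groups, at level $\gamma/2\ge\alpha$.

To analyze these outputs, apply Fact 1(b) to $g_c$, $R$ and $O_1$ for each target $c\in A\setminus Z$. This gives weights $b(c,v)\le w(c,v)$ whose sum over $v\in O_1$ lies in $[3/4,1]$. Weights below $1/(4m)$ contribute at most $1/4$ per target. The other weights total at least $a/4$ and fall into at most $K_0$ intervals $[\theta,2\theta)$.

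Fix an interval of largest total weight, and call its pairs $(c,v)$ *links*. Then

$$\theta\cdot\#\text{links}\ge a/(8K_0)=4\gamma a .$$

Let $\deg(v)$ be the number of links at $v$. Delete all links at nodes with $\theta\deg(v)<\gamma aW(v)/(\alpha|A|)$. By (5), the surviving links satisfy $\theta\cdot\#\text{links}\ge2\gamma a$.

Suppose first that some node $v$ has at least $a/\mu$ surviving links. Then $A_{v,\theta}$ contains at least $\deg(v)\ge a/\mu$ targets and at most $W(v)/\theta$ groups. Its density is at least $\theta\deg(v)/W(v)\ge\gamma a/(\alpha|A|)$, so outcome 2 holds.

Otherwise, every node has fewer than $a/\mu$ surviving links. Since $\theta\le\tau\le\gamma$, each packed group uses at most $2\gamma/\theta$ parts. Suppose that $j\le\min\{\mu/4,\gamma a/2\}$ groups have been packed. Removing the links at used parts lowers $\theta\cdot\#\text{links}$ by at most $2\gamma ja/\mu\le\gamma a/2$. Removing the links at packed groups lowers it by at most $j\le\gamma a/2$.

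At least $\gamma a$ remains, so some unpacked target still has at least $\lceil\gamma/\theta\rceil$ links. By Fact 1(b), that many of its linked nodes have value at least $\gamma$. Greedy then reaches $\gamma/2$, and the procedure continues. Its certificate thus has weight at least

$$\frac\gamma2\min\Big\{\frac\mu4,\frac{\gamma a}2\Big\}=\min\Big\{\frac\mu K,\frac{16a}{K^2}\Big\}\ge\min\Big\{\frac\mu K,\frac{\alpha a}2\Big\},$$

so outcome 1 holds. ∎

Two applications of Lemma 5 suffice. This is where the exponent $1/5$ enters.

**Lemma 6.** *If $A$ contains $a\ge1$ targets, then a certificate in $A$ of weight at least $\omega=K^2\alpha^2a$ can be found in polynomial time.*

*Proof.* Apply Lemma 5 to $A$ and to each subset that it outputs. Run the procedure of Lemma 4 on $A$ and on all subsets from both levels. Also run greedy for each single group of $A$. Return the heaviest certificate found. Recall that $\alpha^5m=1/(8K^6)$.

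If $\omega\le1/2$, greedy for a single target suffices. If $a\ge4\alpha m$, Lemma 4 gives weight $a/K\ge\omega$. So assume $\omega>1/2$ and $a<4\alpha m$, and take $\mu=K\omega$.

Since $\alpha a/2\ge\omega$, Lemma 5 gives either weight $\omega$, or a subset $A_1$ with $a_1\ge1/(K^3\alpha^2)$ targets and density at least $a/(K\alpha m)$. In the latter event there are two cases.

(1) If $a\ge4K\alpha^2m$, then $A_1$ has density at least $4\alpha$. Lemma 4 gives weight at least $1/(K^4\alpha^2)$, whereas $\omega<4K^2\alpha^3m=1/(2K^4\alpha^2)$.

(2) If $a<4K\alpha^2m$, then

$$\omega<4K^3\alpha^4m=\frac1{2K^3\alpha}\le\frac{\alpha a_1}2 .$$

Lemma 5 applied to $A_1$ gives either weight $\omega$, or a subset $A_2$ with at least $a_1/(K\omega)\ge2/(K\alpha)$ targets. As $\omega>1/2$ means $a>1/(2K^2\alpha^2)$, the density of $A_2$ is at least

$$\frac a{K^2\alpha^2m}>\frac1{2K^4\alpha^4m}=4K^2\alpha .$$

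Lemma 4 now gives weight at least $2/(K^2\alpha)\ge\omega$. ∎

#### Turning Savings into Seeds

A *package* is a set of nodes $T$ with a rate $\lambda\in[0,1]$. It *supports* group $c$ if $\lambda g_c(T)\ge\alpha$. Each package is designated *free* or *paid*. A free package must be a transversal, and a paid package has cost $\lambda|T|$.

**Lemma 7.** *Given $h$ and an index $i\in\{1,2\}$ such that at least $h/2$ groups have $g_c(O_i)=1$, one can compute packages and a set $Z$ of groups in polynomial time such that:*

*(a) every group in $Z$ and every group with an empty part is supported;*

*(b) the rates of the free packages sum to at most $3$;*

*(c) the paid packages cost at most $s/2+|Z|/8$ in total.*

*Proof.* We first support the groups with empty parts, all of which lie in $H$. Let $A$ be the set of those not yet supported. Run greedy on $\sum_{c\in A}g_c$, once over transversals and once over sets of at most $h+2s$ nodes. Add the results as a free package and a paid package, both with rate $8\alpha$.

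By (4), one result has value at least $|A|/4$. It gives value at least $1/8$ to at least $|A|/8$ groups, and so supports them. After at most $8\ln m+1\le K/16$ rounds, $A$ is empty. These rounds use free rate at most $\alpha K/2\le1$ and cost at most $\alpha K(h+2s)/2$.

If $s\ge h$, this cost is at most $s/2$, and we take $Z=\varnothing$. Otherwise, the cost is at most $3\alpha Kh/2$, and $|O_2|\le3h$. We then construct $Z$ with $|Z|\ge K^2\alpha h/4$.

(1) Let $i=1$. Starting from $Z=\varnothing$, apply Lemma 6 to the groups outside $Z$. Add the resulting certificate $(T,Z',\ell)$ as a free package of rate $\alpha/\ell$, and add $Z'$ to $Z$. Stop as soon as $|Z|\ge K^2\alpha h/4$.

Before each call, at least $h/4$ targets lie outside $Z$, since $K^2\alpha\le1$. Hence $\ell|Z'|\ge K^2\alpha^2h/4$, and the rate is at most $|Z'|/(K^2\alpha h/4)$. All rates except the last sum to at most $1$, and the last is at most $1$.

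(2) Let $i=2$. Start with $A$ equal to the set of all groups. Build $X$ from the empty set by adding nodes whose marginal value for $\sum_{c\in A}g_c$ is at least $1/K$, until none is left. Then

$$|X|\le K|A|\qquad\text{and}\qquad\sum_{c\in A}g_c(O_2\mid X)\le3h/K .$$

Let $Z=\{c\in A:g_c(X)\ge1/2\}$. At most $6h/K$ groups of $A\setminus Z$ have $g_c(O_2)=1$. If $|Z|<|A|/2$, repeat with $A=Z$.

There are at most $K_0$ rounds, so at the end $|Z|\ge h/2-6hK_0/K\ge h/4$ and $|X|\le2K|Z|$. Add $X$ as a paid package of rate $2\alpha$. It supports $Z$ at cost at most $4\alpha K|Z|$.

In both cases, (a) and (b) hold. The total cost is at most

$$3\alpha Kh/2+4\alpha K|Z|\le(6/K+4\alpha K)|Z|\le|Z|/8,$$

which proves (c). ∎

SSS runs Algorithm 1 for every scaling, every $h\in\{0,\dots,m\}$ and both indices $i$. It abandons any run whose construction stops making progress, and it returns the best feasible set found. By (4), some guess satisfies the hypothesis of Lemma 7.

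> **Algorithm 1: one run of SSS**
>
> 1. Preprocess, and let $S$ be the $p$ seeds chosen.
> 2. Compute the packages of Lemma 7.
> 3. Independently for each part, choose at most one free package, taking $(T,\lambda)$ with probability $\lambda/6$. If $T$ has a node in this part, add that node to $S$.
> 4. For each paid package $(T,\lambda)$, add each node of $T$ to $S$ independently with probability $\lambda/6$.
> 5. For each group with $f_c(S)<\tau$ and $P_c\ne\varnothing$, add one node of $P_c$ to $S$.
> 6. Return $S$ if $|S|\le k$, and $\varnothing$ otherwise.

**Theorem 2.** *For $k\ge m\ge2$ and monotone submodular utilities given by value oracles, SSS runs in polynomial time and has ratio $\Omega(m^{-1/5}/\log^{11/5}m)$. The same ratio is achievable in randomized polynomial time for maximin FIM under the IC model.*

*Proof.* Consider the run with correct guesses. We bound the probabilities of three bad events.

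First, a supported group may be below $\tau$ after step 4. The nodes of its package are sampled independently with probability $\lambda/6$. By Fact 1(b), the value of the sample is at least a sum of independent terms in $[0,\tau]$, whose mean is at least $\alpha/6=K\tau/6$. By a Chernoff bound, this sum is below $\tau$ with probability at most $e^{-K/48}\le m^{-5}$. Over all groups, the probability is at most $m^{-4}$.

Second, step 3 may use the parts of more than $3|Z|/4$ groups of $Z$. Each part is used with probability at most $1/2$, by Lemma 7(b). By Markov's inequality, this event has probability at most $2/3$.

Third, step 4 may add more than $s+|Z|/4$ nodes. By Lemma 7(c) and Markov's inequality, this event has probability at most $1/12$.

With probability at least $1/5$, none of these events occurs. Every group then reaches $\tau$, because groups with empty parts are supported and step 5 serves the rest. Steps 3 and 5 together add at most one node per group, and they add none for at least $|Z|/4$ groups of $Z$. Therefore

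$$|S|\le p+\big(m'-|Z|/4\big)+\big(s+|Z|/4\big)=k .$$

Since $\Phi(S^*)\le4$, the ratio is at least $\tau/20=\Omega(m^{-1/5}/\log^{11/5}m)$.

Under the IC model, one seed in each group shows that $\Phi(S^*)\ge1/|V|$. Replace each $f_c$ by its average over polynomially many sampled live-edge graphs, which is again monotone and submodular. By Hoeffding's inequality and a union bound over all groups and seed sets, all values are accurate within $|V|^{-3}$ with high probability. Since $m\le|V|$, this error is of lower order than the guarantee. ∎

### 3.3 Discussion on $\rho$ and $k$

At $\rho=0$, Rui et al. (2025) obtain the ratio $1-1/e-\varepsilon$. Theorem 1 shows that, under randomized ETH, no polynomial-time algorithm approaches this ratio in the worst case merely because $\rho\to0$. Networks with $\rho\le1/m$ already have the same optimal exponent as arbitrary networks.

The hardness also does not come from overlapping influence. The stars are disjoint, so the utilities are additive on their centers. The difficulty lies in deciding which groups can do without a seed of their own.

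Theorem 1 has two limits of scope. It concerns budgets close to $m$, and some restriction of this kind is unavoidable because a constant ratio is known once $k$ is a large multiple of $m\log m$. It is also a bound in terms of $m$. The hard networks may be exponentially large in a small power of $m$, so we claim no hardness that is polynomial in $|V|$.

## 4 Conclusion

This paper determines the best exponent of $m$ for maximin FIM over all budgets $k\ge m$, assuming randomized ETH. The known ratio of order $1/m$ improves to $m^{-1/5}$ up to logarithmic factors, and under that hypothesis it cannot improve to $m^{-1/5+\varepsilon}$, even on unions of stars with few cross-group edges. Both results are asymptotic worst-case statements, and we have not optimized the constants of SSS. It remains open whether the lower bound follows from P ≠ NP alone, and whether it holds when the network has size polynomial in $m$.
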